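# Approximation algorithms below factor two for feasible cut problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a directed or undirected graph with edge capacities, a root $v^*$, and $k$ pairs of nodes called demand edges. The minimum-capacity feasible $v^*$-cut problem asks for a cheapest cut whose root side contains no demand edge. Yu and Cheriyan gave a 2-approximation algorithm for undirected graphs. A deterministic polynomial algorithm with guarantee $2-\Omega(1/\sqrt{\log(\nu+1)})$ is presented for both cases, where $\nu\le k$ is the maximum size of an induced matching in the graph of demand edges. It is shown that a $(2-\epsilon)$-approximation algorithm gives an $O(1/\epsilon)$-approximation algorithm for Min UnCut, so a second term of larger order would improve the best guarantee known for that problem. It is also shown that a guarantee of $\alpha$ for the minimum-ratio feasible cut problem, on polynomially larger instances, gives a guarantee of $48\alpha$ for undirected multicut. Under the Unique Games Conjecture, the minimum-ratio problem therefore has no constant guarantee.

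**Key words.** feasible cut, multicut, node cover, induced matching, semidefinite programming, approximation algorithm

**AMS(MOS) subject classifications.** 90C27, 68W25, 05C85, 90C22, 90C35

## 1 Introduction

Several **NP**-hard graph problems have a half-integral linear programming (LP) relaxation, and hence a 2-approximation algorithm; see [NT 75, Ho 02]. For minimum node cover, Karakostas [Ka 09] improved the factor to $2-\Omega(1/\sqrt{\log n})$, using the structure theorem of Arora et al [ARV 09, Le 05]. Under the Unique Games Conjecture no constant below 2 is possible [KR 08], and a recent preprint [OAI 26] draws the same conclusion from $\mathbf P\ne\mathbf{NP}$. For problems that contain node cover, the remaining question is how fast the guarantee must approach 2.

We study this question for feasible cuts. We are given a capacitated graph, a root $v^*$, and $k$ demand edges. A node set is *feasible* if no demand edge lies inside it, and we seek a feasible set containing $v^*$ whose cut has minimum capacity. The case of a star is node cover. Yu and Cheriyan [YC 95, Theorem 2.4] show that in an undirected graph one can find a cut of capacity at most $2Z_{LP}$, where $Z_{LP}$ is the LP bound; one of their two proofs is due to R. Ravi. We know of no better published guarantee. Kratsch and Wahlström [KW 12] study a directed version, Digraph Pair Cut, in parameterized complexity.

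Our main result, Theorem 2.4, is a deterministic polynomial algorithm, for directed or undirected graphs, that finds a cut of capacity at most
$$\min\Big\{2Z_{LP},\ \ Z_{LP}+O\big(\sqrt{\log(\nu+1)}\big)\,(OPT-Z_{LP})\Big\}\ \le\ \Big(2-\Omega\big(1/\sqrt{\log(\nu+1)}\big)\Big)OPT .$$
Here $\nu\le k$ is the maximum size of an induced matching in the demand graph, a parameter that Chekuri and Madan [CM 17] use for multicut. The guarantee does not depend on the number of nodes. For node cover it replaces $n$ by $\nu$ in the bound of [Ka 09], which is an asymptotic gain when $\nu=n^{o(1)}$. We have not optimized the constants.

The proof first writes the excess over $Z_{LP}$ as an instance of Min 2CNF Deletion. For node cover such a connection is known, see [KW 12]. The $O(\sqrt{\log n})$-approximation algorithm of Agarwal et al [ACMM 05] then already gives a randomized guarantee of $2-\Omega(1/\sqrt{\log n})$. To pass from $n$ to $\nu$, we show that a maximal induced matching is a net for the only part of a semidefinite solution that is hard to round.

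Theorem 2.3 shows that the order of the second term cannot be improved without beating the $O(\sqrt{\log n})$ guarantee of [ACMM 05] for Min UnCut. In Section 3 we apply the same tools to the reduction from multicut to minimum-ratio feasible cuts [YC 95, Theorem 3.1]. We remove its logarithmic loss, at the price of polynomially larger instances. Under the Unique Games Conjecture, this answers negatively the question in [YC 95] of whether the minimum-ratio problem has a constant guarantee.

### 1.1 Notation

The graph is $G=(V,E)$, with $n=|V|$ and nonnegative integer capacities $u$; rational capacities are scaled. We write $\delta(S)$ for the set of edges leaving $S$. In Section 2, an undirected edge is treated as two opposite directed edges.

The *demand graph* $(V,H)$ is simple and undirected, with $k=|H|\ge1$. An *induced matching* is a set of node-disjoint demand edges, no two of which are joined by a demand edge. A *literal* is a Boolean variable $v$ or its negation $\bar v$. For a real number $z$, let $z^+=\max\{z,0\}$.

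## 2 Feasible cut problems

This section concerns three problems.

**(FC):** (*minimum-capacity feasible $v^*$-cut*) Minimize $u(\delta(S))$ over the feasible sets $S$ with $v^*\in S$. The optimal value is $OPT$.

**(2CNF):** (*Min 2CNF Deletion*) Given weighted clauses of two literals each, find a truth assignment that minimizes the weight of the violated clauses.

**(UC):** (*Min UnCut*) Colour the nodes of a weighted graph with two colours so as to minimize the weight of the monochromatic edges. This is the case of (2CNF) in which each edge $xy$ gives the clauses $(x\vee y)$ and $(\bar x\vee\bar y)$.

We begin with two lemmas on partial solutions. We then prove the hardness result, and finally give the algorithm.

### 2.1 Combining partial solutions

Consider a finite set $U$ and a family of *constraints*, each with a nonnegative weight and a nonempty scope in $U$. A *piece* $\pi$ has a domain $\operatorname{dom}\pi\subseteq U$, and it *touches* the constraints whose scopes meet its domain. Some of the constraints that it touches are designated as *hurt* by $\pi$, and $\operatorname{hurt}(\pi)$ is their total weight.

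A *fractional cover* is a list of pieces with weights $\lambda_\pi>0$ such that $\sum_{\pi:\,v\in\operatorname{dom}\pi}\lambda_\pi\ge1$ for all $v\in U$. Its *cost* is $\sum_\pi\lambda_\pi\operatorname{hurt}(\pi)$.

For (2CNF), $U$ is the set of variables, the constraints are the clauses, and the pieces are partial assignments. A piece hurts a clause if it makes one literal false and does not make the other true. Given an ordered list of pieces that covers $U$, let each variable take its value from the first piece that assigns it. Then *every violated clause is hurt by the first piece that touches it*.

The first lemma is a deterministic form of a rounding idea of Kleinberg and Tardos [KT 02]. The second is the usual multiplicative weights argument, as in [GK 07].

**Lemma 2.1** *The pieces of a fractional cover can be ordered in polynomial time so that the constraints hurt by the first piece touching them have total weight at most the cost of the cover.*

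**Proof** Give each constraint a charge equal to its weight times the sum of $\lambda_\pi$ over the pieces that hurt it. The charges add up to the cost.

Suppose that some pieces have been placed, and that the set $\mathcal C$ of untouched constraints is nonempty. Let $a_\pi$ be the weight of the members of $\mathcal C$ that $\pi$ hurts, and let $b_\pi$ be the charge of the members that it touches. Every constraint is touched by pieces of total weight at least one, so
$$\sum_\pi\lambda_\pi a_\pi=\operatorname{charge}(\mathcal C)\le\sum_\pi\lambda_\pi b_\pi .$$
Hence some piece that touches $\mathcal C$ has $a_\pi\le b_\pi$. Place it next. When $\mathcal C$ is empty, append the remaining pieces. No charge is used twice. □

**Lemma 2.2** *Suppose that for every rational probability vector $\beta$ on $U$ we can find, in polynomial time, a piece with $\beta(\operatorname{dom}\pi)>0$ and $\operatorname{hurt}(\pi)\le W\beta(\operatorname{dom}\pi)$. Then a fractional cover of cost at most $3W$ can be found in polynomial time.*

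**Proof** Let $J=\lceil\log_2|U|\rceil+1$. An element covered $j$ times so far has weight $2^{-j}$ if $j<J$, and weight zero otherwise. While the total weight $\Phi$ is positive, find a piece for the normalized weights. There are at most $J|U|$ iterations.

Let $\tau_i$ be the value of $\beta(\operatorname{dom}\pi)$ in iteration $i$. This iteration multiplies $\Phi$ by at most $1-\tau_i/2\le e^{-\tau_i/2}$. Initially $\Phi\le2^{J-1}$, and before the last iteration $\Phi\ge2^{1-J}$. Therefore $\sum_i\tau_i\le4(J-1)\ln2+1\le3J$. Give each piece found the weight $1/J$. □

### 2.2 Hardness of improving the guarantee

**Theorem 2.3** *Let $\epsilon=\epsilon(k)\in(0,1]$ be rational and computable in time polynomial in $k$. Suppose that (FC) has a polynomial $(2-\epsilon)$-approximation algorithm on directed instances with $2k+1$ nodes whose demand edges form a matching of size $k$. Then (2CNF) with $k$ variables has a polynomial $(48/\epsilon)$-approximation algorithm. If the algorithm handles only undirected instances, the same conclusion holds for (UC) with $k$ nodes.*

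**Proof** Take an instance of (2CNF) with integer weights and optimal value $opt$. The case $opt=0$ is 2SAT. Otherwise, by trying all powers of two and keeping the best result, we may assume that we know $B$ with $opt\le B<2\,opt$. Let $W=8B/\epsilon$.

Given a probability vector $\beta$ on the variables, construct an instance of (FC) as follows:

- the nodes are the $2k$ literals and $v^*$;
- a clause $(a\vee b)$ gives edges from $\bar a$ to $b$ and from $\bar b$ to $a$, each with capacity equal to the weight of the clause;
- a variable $x$ gives the demand edge $x\bar x$, and edges from $v^*$ to $x$ and to $\bar x$, each of capacity $W\beta_x$.

A feasible set $S\ni v^*$ consists of $v^*$ and the true literals of a partial assignment $\pi$. A clause hurt by $\pi$ has one or two edges in $\delta(S)$, and any other clause has none. So
$$\operatorname{hurt}(\pi)\ \le\ u(\delta(S))-2W+W\beta(\operatorname{dom}\pi)\ \le\ 2\operatorname{hurt}(\pi).$$
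An optimal truth assignment shows that $OPT\le W+2B=(1+\epsilon/4)W$. The algorithm thus returns a cut of capacity at most $(2-\epsilon/2)W$, and the corresponding $\pi$ satisfies
$$\operatorname{hurt}(\pi)\le W\beta(\operatorname{dom}\pi)-\epsilon W/2 .$$
In particular, $\beta(\operatorname{dom}\pi)>0$. Lemmas 2.2 and 2.1 give an assignment that violates weight at most $3W<48\,opt/\epsilon$.

For (UC), the clause edges come in opposite pairs of equal capacity. Adding the reverse of each edge at $v^*$ changes no cut with $v^*\in S$, and makes the instance undirected. □

These instances have $\nu=k$. Hence a guarantee of $2-\omega(1/\sqrt{\log\nu})$ for undirected (FC) would give an $o(\sqrt{\log n})$-approximation algorithm for Min UnCut.

### 2.3 An algorithm for the minimum-capacity feasible $v^*$-cut problem

We use the relaxation
$$(LP)\quad\begin{cases}Z_{LP}=\text{minimize }\sum_{ab\in E}u(ab)\,(x_a-x_b)^+\\ \text{subject to}\\ x_s+x_t\le1,\ \text{ for every }st\in H\\ x_{v^*}=1 .\end{cases}$$
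For undirected graphs this is (LP1) of [YC 95], with potentials $1-x_v$.

**Theorem 2.4** *Given a directed or undirected instance of (FC), a deterministic polynomial algorithm finds a feasible set $S\ni v^*$ such that*
$$u(\delta(S))\ \le\ \min\{2Z_{LP},\ Z_{LP}+\gamma\,(OPT-Z_{LP})\}\ \le\ \Big(2-\frac2{\gamma+1}\Big)OPT,$$
*where $1\le\gamma=O(\sqrt{\log(\nu+1)})$. For integer capacities, also $\gamma=O(\sqrt{\log(Z_{LP}+2)})$.*

The second inequality follows by averaging the two terms of the minimum with weights $(\gamma-1)/(\gamma+1)$ and $2/(\gamma+1)$. For the first inequality we need two lemmas. The next one uses the doubling construction of [NT 75, Ho 02].

**Lemma 2.5** *One maximum flow computation gives a feasible set $S_0\ni v^*$ with $u(\delta(S_0))\le2Z_{LP}$, numbers $c(a,b)\ge0$ for $a,b\in V$, and half-integers $r_{st}\ge0$ for $st\in H$ with sum $Z_{LP}$, such that the following holds. If $p\in\mathbb R^V$ and $\ell:V\times V\to\mathbb R$ satisfy $p_{v^*}=1$ and $\ell(a,b)-\ell(b,a)=p_a-p_b$ for all $a,b$, then*
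$$\sum_{ab\in E}u(ab)\ell(a,b)=Z_{LP}+\sum_{a,b}c(a,b)\ell(a,b)+\sum_{st\in H}r_{st}(1-p_s-p_t).\tag1$$

**Proof** Form a network on $V$ and a copy $V'$. Each $ab\in E$ gives edges $ab$ and $b'a'$ of capacity $u(ab)$. Each $st\in H$ gives edges $st'$ and $ts'$ of infinite capacity. Let $\hat f$ be an integral maximum flow from $v^*$ to its copy, and let $2Z$ be its value. This value is finite because $H$ has no loops. Put
$$f(ab)=\tfrac12\big(\hat f(ab)+\hat f(b'a')\big),\qquad r_{st}=\tfrac12\big(\hat f(st')+\hat f(ts')\big).$$
No edge goes from $V'$ to $V$, so $\sum r_{st}=Z$. By conservation of $\hat f$, the net outflow of $f$ at a node $v$ is $-\sum_{t:\,vt\in H}r_{vt}$, plus $2Z$ if $v=v^*$. Hence
$$\sum_{ab\in E}f(ab)(p_a-p_b)=Z+\sum_{st\in H}r_{st}(1-p_s-p_t).$$
Also,
$$u(ab)\ell(a,b)=(u(ab)-f(ab))\ell(a,b)+f(ab)\ell(b,a)+f(ab)(p_a-p_b).$$
Summing over $E$ gives (1) with $Z$ in place of $Z_{LP}$. Here $c(a,b)=u(ab)-f(ab)+f(ba)$, and absent edges count as zero. Taking $p=x$ and $\ell(a,b)=(x_a-x_b)^+$ for a solution $x$ of (LP) shows that $Z\le Z_{LP}$.

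Write the source side of a minimum cut as $X\cup(V\setminus Y)'$. Then $v^*\in X\cap Y$ and $u(\delta(X))+u(\delta(Y))=2Z$. Moreover, no demand edge has one end in $X$ and the other in $Y$. The average of the incidence vectors of $X$ and $Y$ is therefore a solution of (LP) of value at most $Z$, so $Z=Z_{LP}$. Take $S_0=X\cap Y$. □

Let $H^+=\{st\in H:r_{st}>0\}$. Define a formula $\Psi$ with variable set $V$ and the following clauses:

- *soft* clauses $(\bar a\vee b)$ of weight $c(a,b)$, and $(s\vee t)$ of weight $r_{st}$ for $st\in H^+$;
- *hard* clauses $(\bar s\vee\bar t)$ for $st\in H$, and $(v^*\vee v^*)$.

An assignment satisfies the hard clauses exactly when its set $S$ of true variables is feasible and contains $v^*$. By (1), it then violates soft clauses of total weight $u(\delta(S))-Z_{LP}$. Giving the hard clauses a sufficiently large weight, and comparing the result with $S_0$, we get a converse to the directed part of Theorem 2.3.

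**Corollary 2.6** *An $\alpha(n)$-approximation algorithm for (2CNF) with $n$ variables gives a $\big(2-2/(\alpha(n)+1)\big)$-approximation algorithm for (FC) with $n$ nodes.*

To obtain a bound in terms of $\nu$, we work with a semidefinite relaxation. Each node $v$ has a unit vector $y_v$, and $y_{\bar v}=-y_v$. For literals $a,b$ define
$$d(a,b)=\tfrac14\|y_a-y_b\|^2,\qquad q_a=\tfrac12\langle y_{v^*},y_a\rangle=\tfrac12-d(v^*,a),\qquad \ell(a,b)=\tfrac12\big(d(a,b)+q_a-q_b\big).$$
For $st\in H$ let $\sigma_{st}=-q_s-q_t$. The relaxation is
$$(SDP)\quad\begin{cases}\text{minimize }\sum_{ab\in E}u(ab)\ell(a,b)\\ \text{subject to}\\ d(a,b)\le d(a,z)+d(z,b),\ \text{ for all literals }a,b,z\\ d(s,\bar t)=\sigma_{st},\ \text{ for every }st\in H .\end{cases}$$
A feasible set $S\ni v^*$ gives a solution of value $u(\delta(S))$: take $y_v=y_{v^*}$ on $S$ and $y_v=-y_{v^*}$ elsewhere.

Below, *Lipschitz* means 1-Lipschitz with respect to $d$. The function $q$ is Lipschitz, so $\ell\ge0$. Also $\sigma_{st}\ge0$. By (1) with $p=q+\frac12$, the value of a solution is $Z_{LP}+\Gamma$, where
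$$\Gamma=\sum_{a,b}c(a,b)\ell(a,b)+\sum_{st\in H^+}r_{st}\sigma_{st}.\tag2$$

For any $\eta>0$, we can compute an exactly feasible rational Gram matrix with $\Gamma\le OPT-Z_{LP}+\eta$, in time polynomial in the input size and $\log(1/\eta)$. To see this, note that the equations force $y_t=-y_{v^*}$ whenever $v^*t\in H$. Let $V_0$ be the set of the remaining nodes other than $v^*$. For $v,w\in V_0$ put $X_{vw}=\frac12(p_v+p_w-d(v,w))$. The remaining equations say that $X_{vw}=0$ for $vw\in H$. Use the numbers $p_v$ and the other $X_{vw}$ as coordinates. The feasible region is then bounded and contains a full-dimensional simplex, whose vertices are the feasible sets $S\ni v^*$ with $|S|\le3$. So the ellipsoid method applies [GLS 88].

We use the derandomized Johnson–Lindenstrauss lemma of Engebretsen et al [EIO 02].

**Fact 2.7** *Given $N$ rational vectors, a deterministic polynomial algorithm finds a rational linear map $\Lambda$ into dimension $O(\log(N+1))$ such that $\frac23\|\xi\|^2\le\|\Lambda\xi\|^2\le\|\xi\|^2$ for each given vector $\xi$.*

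The next lemma is a deterministic version of the antipodal structure theorem used in [ACMM 05, Ka 09]. The order of the bound is due to [ARV 09, Le 05]. The idea of using the concentration of the maximum of a random linear function near a point comes from those papers and from Rothvoss [Ro 16]. We apply it to a Lipschitz envelope, which avoids the usual chaining of matchings.

**Lemma 2.8** *There is a nondecreasing function $D=D(m)=O(\log(m+1))$, whose values are positive perfect squares, with the following property. Fix a rational solution of (SDP), and let $A$ be a nonempty set of at most $4m$ literals that is closed under negation. In time polynomial in $m$ and the input size, we can compute Lipschitz functions $h_g$ on all the literals, one for each $g\in\{\pm1\}^D$, such that*

1. *$h_g(\bar a)=h_{-g}(a)=-h_g(a)$ for every literal $a$;*
2. *$\mathbb E_g|h_g(a)|\ge1/(150\sqrt D)$ for every $a\in A$, where $g$ is uniform.*

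**Proof** Round down the square roots in an $LDL^T$ factorization of the Gram matrix. This gives rational vectors for which the squared norm of every linear combination is multiplied by a factor in $[\frac34,1]$. Apply Fact 2.7 to the pairwise differences of those indexed by $A$, and pad with zero coordinates. We get $\phi:A\to\mathbb Q^D$ with
$$\phi(\bar z)=-\phi(z),\qquad\|\phi(z)\|^2\ge\tfrac12,\qquad\|\phi(z)-\phi(z')\|^2\le4d(z,z').$$
Let $R=30\sqrt D$. For every literal $a$ define
$$\psi_g(a)=\max_{z\in A}\big\{\langle g,\phi(z)\rangle-R\,d(z,a)\big\},\qquad h_g(a)=\frac{\psi_g(a)-\psi_{-g}(a)}{2R}.$$
By the triangle inequalities, $\psi_g/R$ is Lipschitz, and so is $h_g$. Replacing $z$ by $\bar z$ shows that $\psi_g(\bar a)=\psi_{-g}(a)$, which gives property 1. The number $2^D$ of functions is polynomial in $m$.

Fix $a\in A$, and let $X(g)=\psi_g(a)-\langle g,\phi(a)\rangle$. The choice $z=a$ shows that $X(g)\ge0$. Let $z$ attain the maximum for $g$, and put $\xi=\phi(z)-\phi(a)$. Then
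$$\tfrac R4\|\xi\|^2\le R\,d(z,a)\le\langle g,\xi\rangle\le\sqrt D\,\|\xi\|,$$
so $\|\xi\|\le2/15$.

Let $g^i$ be $g$ with coordinate $i$ flipped. Using the same $z$ for $g^i$ gives $X(g)-X(g^i)\le2|\xi_i|$. By the Poincaré inequality on the cube,
$$\operatorname{Var}X\le\tfrac14\sum_i\mathbb E\big(X(g)-X(g^i)\big)^2=\tfrac12\sum_i\mathbb E\big((X(g)-X(g^i))^+\big)^2\le2\big(\tfrac2{15}\big)^2<\tfrac1{25}.$$
Now
$$R\,h_g(a)=\langle g,\phi(a)\rangle+\tfrac12\big(X(g)-X(-g)\big).$$
Since $g$ and $-g$ have the same distribution, the second term has expected absolute value at most $\mathbb E|X-\mathbb EX|\le1/5$. The first term, $Y$, satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. So Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2/3)^{1/2}\ge1/\sqrt6>2/5$. Hence $R\,\mathbb E|h_g(a)|\ge1/5$. □

**Proof (Theorem 2.4)** Apply Lemma 2.5. If $H^+=\emptyset$, then $S_0$ has capacity zero and we are done. Otherwise let $\mu=\min\{\nu,|H^+|\}$. Since $r$ is half-integral, $\mu\le2Z_{LP}$. Put $\Delta(m)=1/(900\sqrt{D(m)})$, and solve (SDP) with $\eta=\Delta(k)/24$.

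*Choosing the net.* For $m=1,2,\ldots$, call $st\in H^+$ *central* if $|q_s|,|q_t|<2\Delta(m)$. Greedily choose an inclusionwise maximal set $M$ of central edges that is an induced matching of $(V,H)$. Stop at the first $m$ with $|M|\le m$. Then $m\le\mu$. Write $\Delta=\Delta(m)$.

Let $A$ consist of the end nodes of $M$ and their negations; if $M=\emptyset$, take $v^*$ and its negation. Lemma 2.8 gives functions $h_g$ with $\mathbb E|h_g(a)|\ge6\Delta$ for $a\in A$.

*The potentials.* For $v\in V$ let
$$\rho(v)=\min\Big\{\tfrac12,\ \min_{st\in H^+,\ z\in\{s,t\}}\big(\sigma_{st}+d(z,v)\big)\Big\}.$$
This function is nonnegative and Lipschitz. On $V$, consider the potentials $F_g=q+h_g$, each with weight $2^{-D}$, and the potential $F_0=q-\rho$, with weight 1. Their total weight is 2. We claim that each potential $F$ satisfies:

- (i) $F(a)-F(b)\le2\ell(a,b)$ for all $a,b\in V$;
- (ii) $F(v^*)\ge0$, and $F(s)+F(t)\le0$ for $st\in H$;
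- (iii) $F(s)+F(t)\ge-3\sigma_{st}$ for $st\in H^+$.

Property (i) holds because $F-q$ is Lipschitz. A literal is at distance 1 from its negation, so $|h_g(v^*)|\le\frac12$. Also $\rho(v^*)\le\frac12=q_{v^*}$. Thus $F(v^*)\ge0$. For $st\in H$,
$$|h_g(s)+h_g(t)|=|h_g(s)-h_g(\bar t)|\le d(s,\bar t)=\sigma_{st},$$
so $F_g(s)+F_g(t)\in[-2\sigma_{st},0]$. Finally, $F_0(s)+F_0(t)=-\sigma_{st}-\rho(s)-\rho(t)\le0$, and $\rho(s),\rho(t)\le\sigma_{st}$ when $st\in H^+$. This proves the claim.

*Every node is covered.* Next we show that
$$\mathbb E|F_g(v)|+|F_0(v)|\ge\Delta\qquad\text{for every }v\in V.\tag3$$
Since $h_{-g}=-h_g$, we have $\mathbb E|F_g(v)|=\mathbb E\max\{|q_v|,|h_g(v)|\}$. Also $|q_v|+|F_0(v)|\ge\rho(v)$. So if (3) fails at $v$, then $|q_v|$, $\mathbb E|h_g(v)|$ and $\rho(v)$ are all less than $\Delta$.

As $\Delta<\frac12$, there is an edge $st\in H^+$, with its ends suitably named, such that $\sigma_{st}+d(s,v)<\Delta$. Then $v$ is at distance less than $\Delta$ from both $s$ and $\bar t$. Hence $|q_s|,|q_t|<2\Delta$, so $st$ is central.

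By the maximality of $M$, some $z\in\{s,t\}$ either is an end node of $M$ or is joined by a demand edge to an end node $w$ of $M$. In the second case,
$$d(z,\bar w)=\sigma_{zw}=-q_z-q_w<4\Delta .$$
Since $A$ is closed under negation, in both cases $z$ and $\bar z$ are each within $4\Delta$ of $A$. So $v$ is within $5\Delta$ of $A$. The functions $h_g$ are Lipschitz, and therefore $\mathbb E|h_g(v)|\ge6\Delta-5\Delta=\Delta$. This contradiction proves (3).

*Rounding.* Extend each potential to the literals by setting $F(\bar v)=-F(v)$. For $\theta>0$, let $\pi(F,\theta)$ be the partial assignment whose true literals are those with $F(a)>\theta$. Each $F$ yields at most $n$ distinct nonempty partial assignments, each on an interval of values of $\theta$. Give each of them the weight of $F$, times the length of its interval, divided by $\Delta$. The variable $v$ is assigned exactly when $\theta<|F(v)|$. So by (3) these pieces form a fractional cover.

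The piece $\pi(F,\theta)$ hurts a clause $(a\vee b)$ exactly when
$$F(b)\le\theta<-F(a)\qquad\text{or}\qquad F(b)<-\theta\le-F(a).$$
The values $\theta>0$ for which this happens have measure at most $(-F(a)-F(b))^+$, and there are none if $F(a)+F(b)\ge0$.

By (ii), no piece hurts a hard clause of $\Psi$; give these clauses weight zero. By (i) and (iii), the measure is at most $2\ell(a,b)$ for the soft clause $(\bar a\vee b)$, and at most $3\sigma_{st}$ for $(s\vee t)$. The potentials have total weight 2, so by (2) the cover costs at most $6\Gamma/\Delta$.

Lemma 2.1 now gives an assignment that satisfies all the hard clauses. Its set $S_1$ of true variables is feasible, contains $v^*$, and satisfies
$$u(\delta(S_1))-Z_{LP}\le\frac6\Delta\,(OPT-Z_{LP}+\eta).$$
If $OPT=Z_{LP}$, the left side is an integer and the right side is at most $\frac14$, so $S_1$ is optimal. Otherwise $OPT-Z_{LP}\ge\frac12>\eta$. In both cases
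$$u(\delta(S_1))-Z_{LP}\le\gamma\,(OPT-Z_{LP}),\qquad\text{where }\gamma=12/\Delta(\mu)=O\big(\sqrt{\log(\mu+1)}\big).$$
Return the better of $S_0$ and $S_1$. □

The guarantee is unaffected by gadgets that add nodes but no demand edges.

**Corollary 2.9** *Each of the following problems has a deterministic polynomial algorithm with guarantee $2-\Omega(1/\sqrt{\log(\nu+1)})$:*

*(a) minimum-weight node cover, where $\nu$ is the maximum size of an induced matching in the input graph;*

*(b) weighted Digraph Pair Cut: delete nodes other than $v^*$, of minimum weight, so that no demand edge has both ends reachable from $v^*$;*

*(c) problem (FC) in a capacitated hypergraph, where a hyperedge is cut if it meets both shores.*

**Proof** For (a), join a new root to each node by an edge whose capacity is the weight of the node, and use the input graph as the demand graph [YC 95].

For (b), split each node other than $v^*$ into an edge whose capacity is the weight of the node. Give the original edges infinite capacity, and put the demand edges on the heads of the new edges.

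For (c), replace each hyperedge $e$ by an edge $e_1e_2$ of capacity $u(e)$, with edges $ve_1$ and $e_2v$ of infinite capacity for all $v\in e$.

Any number above twice the total finite capacity serves as infinity. □

## 3 Multicuts from minimum-ratio feasible cuts

In this section $G$ is undirected, and $Q$ is the set of *terminals*, that is, end nodes of demand edges. The minimum-ratio feasible cut problem is to minimize $u(\delta(S))/|S\cap Q|$ over the feasible sets that meet $Q$. A *multicut* is a set of edges whose removal leaves only feasible components. Yu and Cheriyan turn a guarantee of $\alpha$ for the first problem into a guarantee of $2\alpha(1+\ln|Q|)$ for the minimum-capacity multicut. The lemmas of Section 2.1 remove the logarithm.

**Theorem 3.1** *Suppose that a polynomial algorithm for the minimum-ratio feasible cut problem has guarantee $\alpha=\alpha(n)$ on instances with at most $9n^4$ nodes. Then the multicut problem on $n$ nodes has a polynomial $48\alpha$-approximation algorithm.*

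**Proof** We may assume that $\alpha\le n$, since otherwise the $4\ln(|Q|+1)$ guarantee of Garg et al [GVY 96] suffices. We may also assume that the optimal value $opt$ is positive and, as before, that we know $B$ with $opt\le B<2\,opt$.

Add an edge of capacity $B/n^2$ between every two nodes. Now every nonempty feasible set has cut capacity at least $B/n^2$. The components left by the original optimal multicut partition $V$ into feasible sets, and their cut capacities add up to at most $3B$.

Let the constraints be the edges, with their end nodes as scopes and their capacities as weights. Let the pieces be the feasible sets, where $S$ has domain $S$ and hurts $\delta(S)$. Given a probability vector $\beta$ on $V$, put $K=8n^4$ and enlarge the instance as follows:

- attach $\lfloor K\beta_v\rfloor$ new leaves to each node $v$, by edges of capacity $5nB$;
- add two nodes $z,z'$, joined by an edge of capacity $5nB$;
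- add the demand edge $zz'$, and a demand edge from $z$ to each new leaf.

There are at most $9n^4$ nodes, and at least $K-n\ge3K/4$ new leaves. So one of the components above, together with its leaves, has ratio at most $4B/K$. The algorithm thus returns a set of ratio at most $4\alpha B/K\le B/(2n^3)$.

Such a set cuts no edge of capacity $5nB$. It therefore avoids $z$ and $z'$, and consists of a nonempty feasible set $S\subseteq V$ together with its leaves. It has at most $K\beta(S)+n$ terminals, so
$$u(\delta(S))\le4\alpha B\,\beta(S)+\frac{B}{2n^2}\le4\alpha B\,\beta(S)+\tfrac12u(\delta(S)).$$
Hence $0<u(\delta(S))\le8\alpha B\,\beta(S)$.

Lemma 2.2 gives a fractional cover of cost at most $24\alpha B$. Order it by Lemma 2.1, and assign each node to the first set containing it. The resulting classes are feasible, and an edge between two classes is hurt by the first set that touches it. These edges form a multicut of capacity at most $24\alpha B<48\alpha\cdot opt$. □

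Chawla et al [CKKRS 06] show that, under the Unique Games Conjecture, approximating multicut within any constant factor is **NP**-hard.

**Corollary 3.2** *Assuming the Unique Games Conjecture and $\mathbf P\ne\mathbf{NP}$, the minimum-ratio feasible cut problem has no polynomial $O(1)$-approximation algorithm.*

## 4 Conclusions

Two questions remain. Theorem 2.3 and Corollary 2.6 tie directed (FC) to Min 2CNF Deletion in both directions, whereas undirected (FC) is only placed between Min UnCut and Min 2CNF Deletion. Is the undirected problem as hard as the directed one? Second, for integer capacities, can the factor $\gamma$ in Theorem 2.4 be made $O(\sqrt{\log(OPT-Z_{LP}+2)})$? Our proof bounds the size of the net by the LP value, and we do not know how to bound it by the excess.
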